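\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for the parallel subgradient projection algorithm for quasiconvex equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Yen and Muu for quasiconvex equilibrium problems over an intersection of convex sets. It uses one inequality and one choice of subsequence, and it removes the two-case analysis of the original proof. It also gives more under weaker step size conditions: if the iterates are bounded, then all of their cluster points are solutions.
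\end{abstract}

\section{Introduction}

Let $C_1,\dots,C_m\subseteq\R^n$ be closed convex sets with nonempty intersection $C$, and let $f:\R^n\times\R^n\to\R\cup\{+\infty\}$ be finite on $C\times C$. The equilibrium problem for these data is
$$
\textnormal{Find } x^*\in C \textnormal{ such that } f(x^*,y)\ge 0\quad\forall y\in C. \eqno(EP)
$$
We write $S$ for its solution set. Minimization problems, variational inequalities and Nash games are special cases \cite{BO}. Santos and Scheimberg \cite{SS} studied a projected subgradient method for (EP) with $f(x,\cdot)$ convex, and Yen and Muu \cite{YM1} extended it to quasiconvex $f(x,\cdot)$. In \cite{YM2}, Yen and Muu replaced the projection onto $C$ by an average of the projections onto the sets $C_i$. An iteration of the same form had been analyzed for quasiconvex minimization, under a H\"older condition, by Hishinuma and Iiduka \cite{HI}.

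The main result of \cite{YM2}, Theorem 3.4, says that the algorithm can stop only at a solution, and that a bounded infinite sequence of iterates has a subsequence converging to a solution. If the solution is unique, the whole sequence converges to it. The difficulty is that the iterates may leave $C$, where no monotonicity is assumed, so their distance to a solution may grow. The proof in \cite{YM2}, the only one we know, treats separately the case in which this distance is eventually nonincreasing and the case in which it increases infinitely often. This pattern is familiar from Maing\'e \cite{Ma}; see also Saejung and Yotkaew \cite{SY}, who package it as a lemma on sequences. The proof also relies on a summation lemma, on the description of the fixed points of the averaged projection, and on a lemma of Kiwiel \cite{Ki} about balls in level sets.

For paramonotone variational inequalities, Bello Cruz and Iusem \cite{BI}, and recently Behling et al.\ \cite{BB}, showed that all cluster points of related methods are solutions. They first prove asymptotic feasibility, then find one cluster point that is a solution, and finally treat the other cluster points by means of a second subsequence, along which the distance to the solution set increases.

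We replace these cases and stages by a single selection. We look at the steps where the squared distance to $S$ \emph{fails to drop by more than a small multiple of the step size}, and let the multiple tend to zero. Such steps always exist, and between them the distance decreases. At these steps one inequality gives both feasibility and optimality in the limit. None of the three auxiliary results above is needed, nor is square summability of the step sizes.

Several ingredients are borrowed. The selection is a modification of Maing\'e's choice of indices of increase. Working with the distance to the whole solution set is classical for subgradient methods \cite{Sh,BI}. Proposition \ref{prop} is a variant of the standard estimate \cite[Proposition 3.2]{YM2}. The test point $z+\epsilon g$ is the idea behind Kiwiel's lemma, and paramonotonicity is used as in \cite{SS,YM1,YM2}.

Section 2 recalls two elementary facts. Section 3 contains the algorithm and the complete proof. Section 4 shows by examples that two hypotheses used both in \cite{YM2} and here cannot be omitted.

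\section{Preliminaries on Star-Subgradients and Projections}

A function $\varphi:\R^n\to\R\cup\{+\infty\}$ is \emph{quasiconvex} if its strict sublevel sets are convex. Its \emph{star-subdifferential} at $x$ \cite{GP,YM2} is the cone
$$
\partial^*\varphi(x):=\{g\in\R^n:\ \langle g,y-x\rangle<0 \textnormal{ whenever } \varphi(y)<\varphi(x)\}.
$$
By separation, it is nonempty when $\varphi$ is continuous and quasiconvex. We use only the contrapositive of the definition: for $g\in\partial^*\varphi(x)$ and $y\in\R^n$,
\begin{equation}\label{star}
\langle g,y-x\rangle\ge0\quad\Longrightarrow\quad\varphi(y)\ge\varphi(x).
\end{equation}

Let $d(u,K)$ denote the distance from $u$ to a set $K$. If $K$ is nonempty, closed and convex, the projection $P_K$ satisfies $\langle u-P_K(u),z-P_K(u)\rangle\le0$ for $z\in K$. Expanding $\|u-z\|^2$ therefore gives
\begin{equation}\label{proj}
\|P_K(u)-z\|^2\le\|u-z\|^2-d(u,K)^2\qquad\forall u\in\R^n,\ z\in K.
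\end{equation}

\section{The Parallel Algorithm and Its Convergence}

The assumptions are those of \cite{YM2}.

\medskip
\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] $f$ is upper semicontinuous on an open neighborhood of $C\times C$, and $f(x,\cdot)$ is continuous and quasiconvex on $\R^n$ for each $x\in C$.
\item[(A2)] $f$ is pseudomonotone on $C$ and paramonotone with respect to $S$. These conditions mean, respectively, that for $x,y\in C$,
\begin{gather*}
f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\\
x\in S,\ \ f(x,y)=f(y,x)=0\ \Longrightarrow\ y\in S.
\end{gather*}
\item[(A3)] $S\neq\emptyset$.
\end{enumerate}
We adopt the usual normalization $f(x,x)=0$, both on $C$ and at the iterates. In \cite{YM2} it is stated on $C$ and used at the iterates in the proof; see Example \ref{exdiag}.

Fix weights $\omega_i>0$ with $\sum_{i=1}^m\omega_i=1$, and put
$$
P_\omega(u):=\sum_{i=1}^m\omega_iP_{C_i}(u),\qquad D(u):=\sum_{i=1}^m\omega_i\,d(u,C_i)^2 .
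$$
The function $D$ is continuous and nonnegative, and it vanishes exactly on $C$.

\medskip
\noindent\textbf{Algorithm 1} (Yen and Muu \cite{YM2}). Choose $x^0\in\R^n$ and parameters with
\begin{equation}\label{steps}
\alpha_k>0,\qquad 0<\lambda_k\le1,\qquad \alpha_k\to0,\qquad \sum_k\lambda_k\alpha_k=+\infty .
\end{equation}
For $k=0,1,\dots$ do the following.
\begin{enumerate}
\item Pick $g^k\in\partial^*[f(x^k,\cdot)](x^k)$, scaled so that $\|g^k\|=1$ unless $g^k=0$. Stop if $g^k=0$ and $x^k\in C$.
\item Set $u^k:=x^k-\alpha_kg^k$ and $x^{k+1}:=(1-\lambda_k)x^k+\lambda_kP_\omega(u^k)$. Stop if $x^{k+1}=x^k$ and $x^k\in C$.
\end{enumerate}

As in \cite{YM2}, we consider any run in which the vectors $g^k$ can be chosen. That paper requires $\sum\alpha_k=+\infty$, $\sum\alpha_k^2<+\infty$ and $0<\underline\lambda\le\lambda_k\le\overline\lambda<1$. These conditions imply (\ref{steps}), so Theorem \ref{main} below contains its main theorem.

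\begin{proposition}\label{prop}
For each $z\in C$,
\begin{equation}\label{basic}
\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\lambda_k\Big[2\alpha_k\langle g^k,x^k-z\rangle+D(u^k)-\alpha_k^2\Big].
\end{equation}
\end{proposition}

\begin{proof}
The point $x^{k+1}$ is a convex combination of $x^k$ and the points $P_{C_i}(u^k)$. By convexity of $\|\cdot\|^2$ and (\ref{proj}),
$$
\|x^{k+1}-z\|^2\le(1-\lambda_k)\|x^k-z\|^2+\lambda_k\big[\|u^k-z\|^2-D(u^k)\big].
$$
Now insert $\|u^k-z\|^2\le\|x^k-z\|^2-2\alpha_k\langle g^k,x^k-z\rangle+\alpha_k^2$.
\end{proof}

The next lemma selects the steps at which we shall use this inequality.

\begin{lemma}\label{select}
Let $a_k\ge0$ and $t_k>0$, with $\sum_kt_k=+\infty$. There are indices $k_1<k_2<\cdots$ such that, for every $j\ge1$,
\begin{enumerate}
\item[(a)] $a_{k_j}-a_{k_j+1}\le t_{k_j}/j$;
\item[(b)] $a_k\le a_{k_j+1}$ whenever $k_j<k\le k_{j+1}$.
\end{enumerate}
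\end{lemma}

\begin{proof}
Put $k_0=0$, and let $k_j$ be the first $k>k_{j-1}$ with $a_k-a_{k+1}\le t_k/j$. It exists, since otherwise summation would give $a_k\to-\infty$. By minimality of $k_{j+1}$ we have $a_{k+1}<a_k$ for $k_j<k<k_{j+1}$, which gives (b).
\end{proof}

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] If Algorithm 1 stops at step $k$, then $x^k\in S$.
\item[(ii)] If it does not stop and $\{x^k\}$ is bounded, then $d(x^k,S)\to0$. Hence $\{x^k\}$ has a subsequence converging to a solution, and all its cluster points are solutions. If moreover the solution is unique, as it is when $f$ is strongly monotone, then $\{x^k\}$ converges to it.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Both stopping rules require $x^k\in C$. By (\ref{star}), it suffices to show that $\langle g^k,z-x^k\rangle\ge0$ for all $z\in C$. This is trivial if $g^k=0$. Otherwise $x^{k+1}=x^k=P_\omega(u^k)$, and convexity of $\|\cdot\|^2$ gives
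$$
D(u^k)\ge\|u^k-P_\omega(u^k)\|^2=\alpha_k^2 .
$$
The required inequality now follows from (\ref{basic}).

(ii) The set $S$ is closed, because $f$ is upper semicontinuous. Let $z^k$ be a point of $S$ nearest to $x^k$, and put
$$
a_k:=\|x^k-z^k\|^2=d(x^k,S)^2,\qquad s_k:=\langle g^k,x^k-z^k\rangle .
$$
The sequences $\{z^k\}$ and $\{s_k\}$ are bounded, since $\{x^k\}$ is. As $a_{k+1}\le\|x^{k+1}-z^k\|^2$, inequality (\ref{basic}) with $z=z^k$ gives
\begin{equation}\label{dist}
a_{k+1}\le a_k-\lambda_k\big[2\alpha_ks_k+D(u^k)-\alpha_k^2\big].
\end{equation}
Take the indices $k_j$ of Lemma \ref{select} with $t_k=\lambda_k\alpha_k$. By (\ref{dist}) and property (a),
\begin{equation}\label{key}
s_{k_j}+\frac{D(u^{k_j})}{2\alpha_{k_j}}\ \le\ \epsilon_j:=\frac12\Big(\alpha_{k_j}+\frac1j\Big)\longrightarrow0 .
\end{equation}

Let $\bar x$ be any cluster point of $\{x^{k_j}\}$. To show that $\bar x\in S$, we take limits along a subsequence of the indices $j$ on which $x^{k_j}\to\bar x$ and $z^{k_j}\to\bar z\in S$.

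Since $\{s_k\}$ is bounded and $\alpha_k\to0$, inequality (\ref{key}) gives $D(u^{k_j})\to0$. Also $u^{k_j}\to\bar x$. Thus $D(\bar x)=0$, that is, $\bar x\in C$.

Since $D\ge0$, inequality (\ref{key}) also gives $s_{k_j}\le\epsilon_j$. The point $y^j:=z^{k_j}+\epsilon_jg^{k_j}$ therefore satisfies $\langle g^{k_j},y^j-x^{k_j}\rangle\ge0$: the left side is $\epsilon_j-s_{k_j}$ if $\|g^{k_j}\|=1$, and is $0$ if $g^{k_j}=0$. By (\ref{star}),
\begin{equation}\label{test}
f(x^{k_j},y^j)\ge f(x^{k_j},x^{k_j})=0 .
\end{equation}
As $y^j\to\bar z$, upper semicontinuity yields $f(\bar x,\bar z)\ge0$. We also have $f(\bar z,\bar x)\ge0$, because $\bar z\in S$. Pseudomonotonicity forces both values to be zero, and paramonotonicity gives $\bar x\in S$.

All cluster points of the bounded sequence $\{x^{k_j}\}$ thus lie in $S$, so $a_{k_j}\to0$ along the full sequence of indices $j$. By (\ref{dist}),
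$$
a_{k_j+1}\le a_{k_j}+2\alpha_{k_j}|s_{k_j}|+\alpha_{k_j}^2\longrightarrow0,
$$
and property (b) gives $a_k\to0$.

The remaining assertions follow because $\{x^k\}$ is bounded and $S$ is closed. If $f$ is strongly monotone with modulus $\gamma>0$, any $x,y\in S$ satisfy $0\le f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$, so the solution is indeed unique.
\end{proof}

\noindent\textbf{Remark.} The normalization at iterates outside $C$ enters only in (\ref{test}), where $f(x^{k_j},x^{k_j})\to0$ would suffice. The theorem therefore also holds if $x\mapsto f(x,x)$ vanishes on $C$ and is continuous on $\R^n$ at each point of $C$.

\section{Examples on the Hypotheses}

Theorem \ref{main} keeps boundedness in force when the solution is unique, and it uses the normalization at the iterates. The proof in \cite{YM2} does both as well. The following examples show that neither hypothesis can simply be dropped. In both we take $m=2$, $\omega_1=\omega_2=\lambda_k=1/2$ and $\alpha_k=2/(k+1)$, which are admissible parameters in \cite{YM2}.

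\begin{example}[Boundedness]
Let $C_1=C_2=\R\times\{0\}\subset\R^2$ and
$$
f(x,y)=\psi(x)(y_1-x_1),\qquad \psi(x)=x_1-x_2\,4^{\exp(x_1)}.
$$
This bifunction is smooth, affine in $y$ and zero on the diagonal. On $C$ it satisfies $f(x,y)+f(y,x)=-\|x-y\|^2$. So $f$ is strongly monotone on $C$, and (A1)--(A3) hold with $S=\{0\}$.

Start at $x^0=(0,1)$, and let $H_k=\sum_{i=1}^k1/i$. Suppose that $x^k=(H_k,2^{-k})$, as is true for $k=0$. From $\ln(k+1)\le H_k\le k$ we get $\psi(x^k)\le k-2^{k+2}<0$. Hence $g^k=(-1,0)$ and $x^{k+1}=(H_{k+1},2^{-k-1})$. By induction, $\|x^k\|\to\infty$.
\end{example}

\begin{example}[Normalization]\label{exdiag}
Let $C_1=C_2=[0,1]\subset\R$ and
$$
f(x,y)=\begin{cases}y-x,&x\le1,\\ -y-3,&x>1.\end{cases}
$$
Then $f$ is affine in $y$ and upper semicontinuous on $\R\times(-1,\infty)$, and $f(x,x)=0$ on $C$. Assumptions (A1)--(A3) hold with $S=\{0\}$. From $x^0=2$ the algorithm produces $g^k=-1$ and $x^k=1+2^{-k}$, which converges to $1\notin S$. Some condition on $f(x,x)$ outside $C$ is therefore necessary.
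\end{example}

\section{Conclusion}

The convergence theorem of Yen and Muu follows from one estimate, applied at the steps where the distance to the solution set decreases slowly or not at all. The same argument shows that every cluster point of a bounded run is a solution, and that the parameter conditions can be relaxed to (\ref{steps}).

\end{document}
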